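# A Short Proof of the Fleischer–Tardos Theorem on Comb Inequalities in Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Comb inequalities are among the most useful cutting planes for the traveling salesman problem. Fleischer and Tardos proved that, for a point of the subtour elimination polytope whose graph is planar, one can either find a violated comb inequality or certify that none is maximally violated. The time required is $O(n+\mathcal{MC}(n))$, where $\mathcal{MC}(n)$ is the time to build a cactus of all minimum cuts of a planar graph.

We give a short proof of this theorem, with the same running time. We keep their search for an odd cycle on the faces of the graph, but take all teeth from one tree derived from the cactus. Once this tree is suitably rooted, a single pass along the odd cycle yields a violated comb.

## 1 Introduction

The symmetric *traveling salesman problem* (TSP) asks for a cheapest tour through a set $V$ of $n\ge 3$ vertices. A cutting plane algorithm solves a linear relaxation and then looks for an inequality that holds for all tours but fails at the current solution $x$. Finding such an inequality in a prescribed class is the *separation problem* for that class.

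Let $G_x$ be the graph on $V$ formed by the edges with $x_e>0$. All edge sets below are taken in $G_x$. We write $E(A,B)$ for the set of edges between disjoint vertex sets $A$ and $B$, and put $\delta(S)=E(S,V\setminus S)$. The *weight* of an edge set $F$ is $x(F)=\sum_{e\in F}x_e$. Throughout, $x$ lies in the *subtour elimination polytope*:

$$x\ge 0,\qquad x(\delta(\{v\}))=2\quad(v\in V),\qquad x(\delta(S))\ge 2\quad(\emptyset\ne S\subsetneq V).\tag{1}$$

A set $S$ is *tight* if $x(\delta(S))=2$. The tight sets are thus the sides of the minimum cuts of $G_x$.

A *comb* has a *handle* $H\subset V$ and an odd number $t\ge3$ of pairwise disjoint *teeth* $T_1,\dots,T_t\subset V$, each meeting both $H$ and $V\setminus H$. Its inequality, due to Grötschel and Padberg [9], is

$$x(\delta(H))+\sum_{i=1}^t x(\delta(T_i))\ \ge\ 3t+1.\tag{2}$$

**Proposition 1.1** *If $x$ satisfies (1), the left side of (2) is at least $3t$.*

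**Proof:** Put $A_i=T_i\cap H$ and $B_i=T_i\setminus H$. Then

$$x(\delta(T_i))+x(E(A_i,B_i))=\tfrac12\big[x(\delta(A_i))+x(\delta(B_i))+x(\delta(T_i))\big]\ge 3.$$

Sum over $i$, noting that the sets $E(A_i,B_i)$ are disjoint subsets of $\delta(H)$. ■

A comb attaining $3t$ is *maximally violated*. In the normalization of the report [8], which counts edges inside the sets, this is a violation of $0.5$.

Carr [3] separates combs with a fixed number of teeth in polynomial time. Applegate, Bixby, Chvátal, and Cook [1] search heuristically for maximally violated combs. Building on their approach, Fleischer and Tardos [8] showed that if $G_x$ is planar, then in $O(n+\mathcal{MC}(n))$ time one can either find a violated comb or determine that none is maximally violated. Here $\mathcal{MC}(n)$ is the time to compute all minimum cuts in the form of a cactus (see Section 3.1). It is $O(n^2\log n)$ by [7]. A recent preprint of Sun [12], on which we do not rely, reduces it to $O(n)$.

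Letchford [11] later separated the larger class of domino-parity inequalities for planar $G_x$, and Caprara, Fischetti, and Letchford [2] separated maximally violated mod-2 cuts without planarity. Both algorithms may return inequalities that are not combs, so neither gives the theorem of [8]. Finet and Drouin-Touchette [6, Corollary 3] show that, unless P = NP, no polynomial algorithm offers the guarantee of [8] for arbitrary $G_x$.

In this paper we reprove the theorem of Fleischer and Tardos. Two central ideas are theirs: to look for an odd cycle on the faces of $G_x$, and to close up a stretch of this cycle with part of a semicut, chosen by parity. Most of their proof goes into the structure needed to find that stretch, and this is what we replace. We do not need:

- clusters of dominoes, a normal form for the cactus, or the bijection between clusters and cactus cycles (their Lemmas 3.2–3.4 and Theorem 3.5);
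- the analysis of how dominoes overlap (their Lemmas 3.7–3.8 and Corollary 3.9);
- the representability algorithm of [1], or the adaptive choice of teeth and its amortized analysis (their Lemma 4.3 and Corollary 4.4).

Two short lemmas about a tree take their place. Statement numbers and comparisons refer to the report version of [8].

Besides the cactus theorem and elementary planar duality, we use two standard routines: planar embedding in linear time [4], and nearest common ancestor queries in constant time after linear preprocessing [10]. Running times are for the unit-cost RAM, with $x$ given by its positive entries.

Section 2 outlines the algorithm. Section 3 proves the two lemmas, which hold without planarity, and Section 4 proves the theorem. Section 5 records a consequence for half-integral solutions.

## 2 Outline of the Algorithm

We use the dominoes and semicuts of [1, 8] in a symmetric form. A *domino* is a partition of $V$ into three tight sets $A,B,C$. Its *semicuts* are $E(A,B)$, $E(B,C)$, and $E(C,A)$. Any two of them make up the cut of a tight set, so **every semicut has weight 1**.

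A *tooth* of a domino is the union $T$ of two of its parts. The semicut between these parts is the *inner semicut* of $T$. The other two semicuts form $\delta(T)$, so $T$ is tight.

**Corollary 2.1** *If a comb with $t$ teeth is maximally violated, then $\delta(H)$ is a disjoint union of $t$ semicuts.*

**Proof:** Equality in Proposition 1.1 forces $A_i$, $B_i$, and $T_i$ to be tight, and leaves no edge of $\delta(H)$ outside the sets $E(A_i,B_i)$. ■

When $G_x$ is planar, the semicuts of a domino turn out to be three dual paths between the same two faces, its *endpoints*. A maximally violated comb therefore gives an odd cycle of dominoes placed end to end. We look for such a cycle among $O(n)$ special dominoes, called *forks*. Along the cycle we then find a *loop*: a run of disjoint teeth, followed by a tooth contained in the first one. Figure 1 lists the steps.

```
Build a tree from the cactus, and find the endpoints of its forks.
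Form the graph on the faces that joins the two endpoints of each fork.
If this graph is bipartite,
    report that no comb is maximally violated.
Otherwise,
    take an odd cycle and find a loop along it;
    close up the loop and return the resulting violated comb.
```

Figure 1: The algorithm

## 3 About Forks

### 3.1 Obtaining a Tree from the Cactus

A *cactus* is a connected multigraph in which every edge lies on exactly one cycle, and all cycles have length at least two. Deleting two edges of one cycle leaves two components. We use the following theorem, as does [8].

**Theorem 3.1 (Dinits, Karzanov, and Lomonosov [5])** *For a connected graph on $V$ with positive edge weights, there are a cactus $K$ of size $O(n)$ and a map $\kappa$ from $V$ to the nodes of $K$ with the following property. The sides of minimum cuts are exactly the sets $\kappa^{-1}(U)$, where $U$ is a component left by deleting two edges of one cycle of $K$.*

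Take any such cactus for $G_x$ and pull its cycles apart: for each cycle and each node $y$ on it, reroute the cycle through a new copy of $y$, and join the copy to $y$. Then attach each $v\in V$ as a leaf at $\kappa(v)$. In the resulting graph $K'$ the cycles are node-disjoint and their nodes have degree three. The tight sets are still exactly the subsets of $V$ cut off by two edges of one cycle.

Delete one edge from each cycle of $K'$ to get a tree $\tau$ of size $O(n)$. Every edge of $\tau$ divides $V$ into two tight sets:

- an edge at a leaf $v\in V$ cuts off $\{v\}$;
- an edge from a node to its copy divides $V$ as the two cycle edges at the copy do;
- a cycle edge divides $V$ as it does in $K'$ together with the deleted edge of its cycle.

A *branch* at a node $p$ is the set of vertices of $V$ in one component of $\tau-p$. Thus all branches are tight, and in particular nonempty. A *fork* is a node of degree three in $\tau$. Its branches form a domino, with which we identify it.

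The next lemma lets us ignore all other dominoes. A related reduction to $O(n)$ tight sets is used for mod-$k$ cuts in [2].

**Lemma 3.2** *Every domino shares a semicut with some fork.*

**Proof:** Let the domino be $\{A,B,C\}$. Pick $a\in A$, $b\in B$, $c\in C$, and let $p$ be the node common to the three paths joining these leaves in $\tau$. Let $Z$ be the cycle of $K'$ through $p$, or $Z=\{p\}$ if there is none. The components of $K'-Z$ divide $V$ into *pieces*. Each component is attached to $Z$ by a single edge, so $a,b,c$ lie in different pieces.

If $A$ is cut off by two edges of $Z$, it is a union of pieces consecutive around $Z$. If it is cut off by two edges of another cycle, then one side of that cut avoids $Z$, so $A$ or $V\setminus A$ lies within one piece. This must be $A$, because $b,c\in V\setminus A$. The same alternatives hold for $B$ and $C$.

A piece meeting two of $A,B,C$ would therefore contain both, which is impossible as $a,b,c$ lie in different pieces. Hence each of $A,B,C$ is a single piece or, when $Z$ is a cycle, a union of consecutive pieces. If $Z=\{p\}$, the domino is the fork $p$ itself.

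Otherwise, let $z_1,\dots,z_s$ be the path that remains of $Z$ in $\tau$, and let $X_i$ be the piece at $z_i$. Going around $Z$, we pass from one part of the domino to another three times. So, after renaming the parts, there is an $i$ with $1<i<s$, $X_i\subseteq A$, and $X_{i+1}\subseteq B$.

The sets $X_i$, $X_{i+1}$, and $X_i\cup X_{i+1}$ are tight, so $E(X_i,X_{i+1})$ is a semicut. It is contained both in $E(A,B)$ and in a semicut of the fork $z_i$. All three have weight 1, so they are equal. ■

### 3.2 Finding Disjoint Teeth

The following definition is adapted from [8]. A *loop of length* $m\ge2$ is a sequence of forks $q_0,\dots,q_m$, with a tooth $T_i$ of each $q_i$, such that

$$T_0,\dots,T_{m-1}\ \text{ are pairwise disjoint, and }\ T_m\subseteq T_0.$$

We allow $q_m=q_0$.

Rooting $\tau$ selects a tooth at every fork other than the root, namely the set of vertices below it. The first overlap among such teeth gives a loop, unless the two teeth involved are consecutive. A good choice of root rules this out.

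**Lemma 3.3** *Let $p_0,\dots,p_{k-1}$ be a cyclic sequence of $k\ge3$ distinct forks. In $O(n)$ time we can find a loop of length at most $k$ whose forks are consecutive in this sequence, read in one of its two directions.*

**Proof:** At each $p_i$, consider the branch in the direction of $p_{i-1}$ and the branch in the direction of $p_{i+1}$, with indices modulo $k$. Let $S$ be a smallest of these $2k$ sets. Shifting and possibly reversing the numbering, assume that $S$ is the branch at $p_0$ in the direction of $p_1$.

Root $\tau$ at $p_0$. Put $T_0=T_k=V\setminus S$, and for $0<i<k$ let $T_i$ be the set of vertices of $V$ below $p_i$. Then $T_i$ is a tooth of $p_i$. Each $T_i$ lies in $S$ or in $T_0$, and any two of these teeth are disjoint or nested.

Let $j$ be the least index such that $T_j$ meets an earlier tooth; it exists because $T_k=T_0$. Let $T_i$ be the last earlier tooth that it meets. Then $T_i$ and $T_j$ are the only intersecting pair among $T_i,\dots,T_j$, and one contains the other. So either $p_i,\dots,p_j$ or its reverse is a loop, provided that $j-i\ge2$.

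Suppose that $j=i+1$. Since $T_1\subseteq S$, we have $i\ge1$, and so $T_i\subseteq S$ by the choice of $j$. As $T_j$ meets $T_i$, we also have $T_j\subseteq S$ and $j<k$. One of $p_i,p_j$ therefore lies below the other. The branch at the upper fork in the direction of the lower is a proper subset of the upper fork's tooth, and hence of $S$. This contradicts the choice of $S$.

For the running time, one depth-first search of $\tau$ gives preorder intervals and leaf counts, from which each of the $2k$ branch sizes is read in constant time. After rooting at $p_0$, label the vertices of $T_0,T_1,\dots$ in turn by traversing the corresponding subtrees, and stop after the first tooth containing a vertex already labeled. The subtrees traversed before that tooth are disjoint, so the total time is $O(n)$. ■

## 4 The Planar Case

Now let $G_x$ be planar. It is connected by (1), and has $O(n)$ edges. Fix an embedding, and identify each edge with its dual edge.

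Call an edge set *even* if it has even degree at every vertex of the dual graph. By planar duality, the even sets are exactly the sets $\delta(S)$ with $S\subseteq V$. Thus (1) gives

$$x(F)\ge2\quad\text{for every nonempty even set }F.\tag{3}$$

An even set is an edge-disjoint union of dual cycles. By (3), the cut of a tight set is a single dual cycle.

The following description of a domino appears in [8]. Letchford [11] develops it for sets that need not be tight.

**Lemma 4.1** *The three semicuts of a domino are dual paths between the same two distinct faces.*

**Proof:** Call them $P,Q,R$. Any two of them form a dual cycle. A component $P'$ of $P$ is therefore a path whose two ends lie on $Q$. The cycle $Q\cup R$ has weight 2, so it contains an arc of weight at most 1 between these ends. This arc and $P'$ form a nonempty even set, so $x(P')\ge1$ by (3). Hence $P=P'$ is a path. Each of $Q$ and $R$ completes it to a cycle, and so is a path with the same ends. ■

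These two faces are the *endpoints* of the domino. Let $\Gamma_x$ be the graph on the faces in which two faces are adjacent if they are the endpoints of some domino. Up to parallel edges, this is the graph $G_x^C$ of [8]. By Lemmas 3.2 and 4.1, every edge of $\Gamma_x$ comes from a fork.

**Lemma 4.2** *If $\Gamma_x$ is bipartite, no comb is maximally violated.*

**Proof:** For a maximally violated comb, Corollary 2.1 splits the even set $\delta(H)$ into an odd number of semicuts. Every face is an end of an even number of these paths. The corresponding edges of $\Gamma_x$, counted with multiplicity, therefore decompose into cycles, and one of these cycles is odd. ■

We can now state the main theorem of [8]. It combines their Theorem 4.2 with the running time in their abstract. The linear-time part starts from the cactus, from which they also derive their semicut graph and its vertex sets, and it includes the construction of $\Gamma_x$.

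**Theorem 4.3 (Fleischer and Tardos)** *Let $x$ satisfy (1), and let $G_x$ be planar. If $\Gamma_x$ has an odd cycle, then some comb inequality is violated. Given a cactus of $G_x$, we can construct $\Gamma_x$, test it for an odd cycle, and find a violated comb if there is such a cycle, all in $O(n)$ time.*

*Consequently, in time $O(n+\mathcal{MC}(n))$, which is $O(n^2\log n)$, we can either find a violated comb inequality or determine that none is maximally violated.*

The handle of the comb comes from the following observation.

**Lemma 4.4** *Let $T_1,\dots,T_t$ be pairwise disjoint teeth of dominoes, with $t$ odd. Suppose that their inner semicuts $P_1,\dots,P_t$, together with a possibly empty dual path $Q$ of weight less than 1, form a closed walk in the dual. Then they are the teeth of a violated comb, whose handle can be found from these paths in $O(n)$ time.*

**Proof:** The $P_i$ are edge-disjoint because the teeth are disjoint. The symmetric difference $F=(P_1\cup\dots\cup P_t)\,\triangle\,Q$ is even, so $F=\delta(H)$ for some $H$. A search of $G_x$ that changes sides at each edge of $F$ finds $H$. Moreover,

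$$x(\delta(H))\le t+x(Q)<t+1.$$

Since $x(Q)<x(P_i)$, some edge of $P_i$ lies in $\delta(H)$. Hence each $T_i$ meets both $H$ and its complement. In particular $F\neq\emptyset$, so (3) excludes $t=1$. We thus have a comb, and the left side of (2) is less than $(t+1)+2t$. ■

**Proof of Theorem 4.3:** Build $\tau$ and root it at a leaf. The semicut between the two lower branches of a fork $p$ consists of the edges of $G_x$ whose ends have nearest common ancestor $p$. So one ancestor query per edge lists a semicut of every fork, in $O(n)$ total time. The endpoints of a fork are the two faces at which its listed semicut has odd degree. This constructs $\Gamma_x$, with a fork for each edge.

A breadth-first search either shows that $\Gamma_x$ is bipartite, in which case Lemma 4.2 applies, or finds a simple cycle of odd length $k\ge3$. The forks of this cycle are distinct, since their pairs of endpoints are.

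Apply Lemma 3.3 to obtain a loop $q_0,\dots,q_m$ with teeth $T_0,\dots,T_m$, where $2\le m\le k$. Number the faces of the cycle $f_0,\dots,f_{k-1}$, modulo $k$, so that the inner semicut $P_i$ of $T_i$ runs from $f_i$ to $f_{i+1}$.

If $m=k$, Lemma 4.4 applies to $T_0,\dots,T_{k-1}$ with $Q$ empty.

Suppose that $m<k$, so that $f_m\notin\{f_0,f_1\}$. The boundary of the face $f_m$ contains an edge of $P_m$, with both ends in $T_m\subseteq T_0$. It also contains an edge of $P_{m-1}$, with both ends in $T_{m-1}$ and hence outside $T_0$. This boundary is connected, so it contains an edge of $\delta(T_0)$.

Thus $f_m$ is an interior vertex of one of the two dual paths from $f_0$ to $f_1$ that make up $\delta(T_0)$. It splits that path into a path $Q_0$ from $f_m$ to $f_0$ and a path $Q_1$ from $f_m$ to $f_1$. Both are nonempty and their weights sum to 1, so each has weight less than 1.

- If $m$ is odd, apply Lemma 4.4 to $T_0,\dots,T_{m-1}$ and $Q_0$.
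- If $m$ is even, apply Lemma 4.4 to $T_1,\dots,T_{m-1}$ and $Q_1$.

In every case we get a violated comb. To list the paths needed, label each vertex of the disjoint teeth $T_0,\dots,T_{m-1}$ by its tooth and its part of that tooth, and scan the edges of $G_x$ once. All steps after the construction of the cactus therefore take $O(n)$ time. ■

## 5 Extension: Half-Integral Solutions

As noted in [6], the theorem gives exact separation when $2x$ is integral.

**Corollary 5.1** *Let $x$ satisfy (1), with $2x$ integral and $G_x$ planar. In $O(n+\mathcal{MC}(n))$ time we can find a violated comb inequality or determine that there is none.*

**Proof:** By the degree equations, $x(\delta(S))$ equals $2|S|$ minus twice the weight of the edges inside $S$, and so is an integer. By Proposition 1.1, every violated comb is then maximally violated. Apply Theorem 4.3. ■
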